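# The Information Bottleneck with Two Gaussian Noise Levels Is an Exact Relaxation of the Deterministic Information Bottleneck

Claude

*Autonomous unpublished manuscript*

**Abstract.** The information bottleneck (IB) functional of a deterministic deep neural network (DNN) is typically infinite or piecewise constant. One remedy, proposed by Amjad and Geiger, evaluates the compression term and the precision term on two noisy copies of the representation. We ask which problem this remedy solves when the noise is Gaussian. We show that once the precision noise exceeds the compression noise by an absolute constant factor, the noisy functional has *exactly* the infimum that the original functional has over all deterministic encoders. Moreover, every nearly optimal representation consists of tight, distant clusters, and these clusters nearly solve the original problem. The factor depends neither on the data, nor on the trade-off parameter, nor on the width of the layer. Equal noise levels do not suffice. The results follow from a rounding theorem: in any dimension, a Gaussian channel can be replaced by a random quantizer with no overhead in rate, at the price of a constant factor in noise level, simultaneously for all classification tasks.

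## 1 Introduction

The IB principle [2] rates a representation $L$ of features $X$, used to predict a class $Y$, by
$$I(X;L)-\beta I(Y;L),\qquad \beta>1. \tag{1}$$
Amjad and Geiger [1] showed that (1) is unsuitable for training deterministic DNNs. For continuous features it is typically infinite, and on a dataset its gradient vanishes almost everywhere. Among their remedies [1, Sec. 5.4] is the *noisy IB functional*
$$I(X;L+\eta)-\beta I(Y;L+\eta'). \tag{2}$$
The noise in (2) belongs to the cost function and not to the DNN. Hence, unlike in a stochastic DNN, $\eta$ and $\eta'$ may have different strengths. They argued from examples that (2) favors geometrically clustered representations.

This raises the question of how much of the original problem survives the repair. One would expect (2) to be a biased version of (1), with a bias that disappears only in some limit. One would also expect clustering to be approximate when the class posterior varies continuously with $X$, since a smooth cost should reward placing ambiguous inputs between the clusters.

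We show that, for Gaussian noise, both expectations fail once $\eta'$ is stronger than $\eta$ by an absolute constant factor. Every representation can then be rounded to a random hard clustering that is at least as good in *both* terms of (2) (Sec. 3.1). Consequently, the infima of (1) and (2) over deterministic encoders coincide (Sec. 3.2), and all minimizing sequences of (2) collapse to separated points (Sec. 3.3). The critical ratio of the standard deviations lies between $1.35$ and $10^5$ (Sec. 3.4). We compare these results with the literature in Sec. 4, after they have been stated, and give the main proof in Sec. 6.

As in [1], the joint distribution of $X$ and $Y$ is taken as known. We assume nothing else about it, so the empirical distribution of a dataset is a special case.

## 2 Setup and Preliminaries

The feature vector $X$ is a random variable (RV) in $\mathbb R^N$, and $Y$ takes finitely many values. An *encoder* is a measurable map $f:\mathbb R^N\to\mathbb R^d$, and $L=f(X)$. We write $Z$ for a standard Gaussian vector in $\mathbb R^d$ that is independent of all other RVs, and $\gamma$ for its distribution. Logarithms are natural and $|\cdot|$ is the Euclidean norm. For $\sigma,\sigma'>0$, the Gaussian case of (2) is
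$$F(L)\triangleq I(X;L+\sigma Z)-\beta I(Y;L+\sigma' Z).$$
The first term equals $I(L;L+\sigma Z)$. It is finite whenever $E|L|^2<\infty$, because every RV $R$ in $\mathbb R^d$ satisfies
$$I(R;R+Z)\le \tfrac12E|R|^2. \tag{3}$$
On a dataset, $F$ is a smooth function of the latent points.

For a deterministic encoder, $I(X;L)$ equals $H(L)$ if $L$ is discrete and is infinite otherwise. The infimum of (1) over all encoders is therefore the value of the deterministic IB problem [3],
$$\Phi\triangleq\inf_{q:\ q(X)\text{ discrete}}\ H(q(X))-\beta I(Y;q(X)).$$
Maps $q$ with finite range suffice. Indeed, if $q$ takes values in $\mathbb N$, then $\min\{q,n\}$ has no larger entropy, and its information about $Y$ converges to that of $q$.

A *random quantizer* of an RV $R$ is an RV $Q=q(R,\Omega)$ that is discrete given $\Omega$, where the seed $\Omega$ is independent of the data and the noise. We say that $Q$ *dominates* $R+\sigma'Z$ if
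$$I(Y;Q|\Omega)\ge I(Y;R+\sigma'Z)$$
for **every** finite-valued $Y$ jointly distributed with $R$. This is the less-noisy order of Körner and Marton [5] at a fixed input distribution.

We use Gibbs' inequality in the following form. For a discrete RV $A$ and positive weights $r_a$,
$$H(A)\le E\log\frac1{r_A}+\sum_a r_a-1. \tag{4}$$
We also use the strong functional representation lemma of Li and El Gamal [4, Th. 1]. If $R$ and $T$ take values in Polish spaces and $I=I(R;T)<\infty$, then there is a random quantizer $Q$ of $R$ such that $(R,Q)$ is distributed as $(R,T)$ and
$$H(Q|\Omega)\le I+\log\Big(1+\frac I{\log 2}\Big)+4\log 2\le 3+3I. \tag{5}$$

## 3 What the Noisy IB Functional Optimizes

### 3.1 Rounding: Gaussian Noise Can Be Traded for Quantization

Our main tool concerns the distribution of $L$ alone. Its proof is postponed to Sec. 6.

**Theorem 1.** *Let $\sigma'\ge10^5\sigma$, let $d$ be arbitrary, and let $L$ be an RV in $\mathbb R^d$ with $I(L;L+\sigma Z)<\infty$. Then there is a random quantizer $Q$ of $L$ that dominates $L+\sigma'Z$ and satisfies*
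$$H(Q|\Omega)\le I(L;L+\sigma Z).$$

There is neither an additive nor a multiplicative loss in the two information quantities, and one quantizer serves all class variables.

The theorem cannot be obtained by simulating the noisier channel, whatever the ratio $\sigma'/\sigma$. To see this, let $L=\pm a$ with equal probabilities. If $L+\sigma'Z$ can be generated from $(Q,\Omega)$, then $Q$ must separate the two points with probability at least the total variation distance between the two output distributions. For small $a$ this costs entropy of order $a$, whereas the budget is of order $a^2$ by (3).

### 3.2 Unequal Noise Levels: The Relaxation Is Exact

**Theorem 2.** *Let $\sigma'\ge10^5\sigma$. For every distribution of $(X,Y)$, every $\beta>1$, and every $d\ge1$,*
$$\inf_f F(f(X))=\Phi .$$
*The infimum may be taken over all encoders, or over ReLU DNNs with two hidden layers of arbitrary width and a linear output layer.*

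*Proof.* Let $F(L)<\infty$ and take $Q$ from Theorem 1. For almost every seed, $Q$ is a discrete function of $X$. Averaging over the seed gives
$$\Phi\le H(Q|\Omega)-\beta I(Y;Q|\Omega)\le F(L).$$

Conversely, let $q$ take values in $\{1,\dots,n\}$ and put $L_a=(a\,q(X),0,\dots,0)$. Then $I(X;L_a+\sigma Z)\le H(q(X))$. By Fano's inequality, $I(Y;L_a+\sigma'Z)\to I(Y;q(X))$ as $a\to\infty$. Thus the infimum over all encoders is $\Phi$.

Now fix $a$. ReLU DNNs with one hidden layer approximate continuous functions uniformly on compact sets [6]. By Lusin's theorem, a sequence of them converges to $a\,q(X)$ in probability. A second hidden layer clips their outputs to $[0,an]$. After adding Gaussian noise, the densities of the resulting representations converge pointwise, both unconditionally and given $Y$. They also have common upper and lower Gaussian envelopes. By dominated convergence, all differential entropies in $F$ converge, so the values of $F$ tend to $F(L_a)$. ∎

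The noisy functional thus does something that (1) cannot do on the same DNNs. Suppose that $X$ has a density that is positive on a connected open set and zero elsewhere. A ReLU DNN is either constant on this set, or affine and non-constant on some ball in it. Hence (1) takes only the values $0$ and $\infty$ on ReLU DNNs. Yet $\Phi<0$ as soon as $I(X;Y)>0$ and $\beta$ is large.

It is recommended in [1] to adapt the noise levels to $L$, so that rescaling cannot lower the cost. The inequality $F(L)\ge\Phi$ holds for each $L$ separately. It therefore remains valid under any adaptation that keeps $\sigma'\ge10^5\sigma$.

### 3.3 Near-Optimal Representations: Compression Is Geometric

For a set $\mathcal C\subset\mathbb R^d$ of cluster centers, let $\Delta_c$ be the distance from $c\in\mathcal C$ to the nearest other center, with $\Delta_c=\infty$ if there is none.

**Theorem 3.** *Let $\sigma'\ge10^5\sigma$ and $F(L)\le\Phi+\varepsilon$. Then there are a countable set $\mathcal C\subset\mathbb R^d$ and a function $C$ of $L$ with values in $\mathcal C$ such that*
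$$E|L-C|^2\le\varepsilon\,\sigma'^2,\qquad E\exp\!\big(-10^8\Delta_C^2/\sigma'^2\big)\le2\varepsilon,$$
$$H(C)-\beta I(Y;C)\le\Phi+(1+\beta)\varepsilon .$$

The proof is given in Sec. 6. Along any minimizing sequence, the spread within clusters tends to zero and the distance to the next cluster tends to infinity in probability. The cluster index is itself a minimizing sequence for (1). This holds even if the classes overlap and the posterior of $Y$ takes a continuum of values. The clusters need not correspond to the classes.

### 3.4 Similar Noise Levels: The Relaxation Is Not Exact

**Theorem 4.** *Let $(\sigma'/\sigma)^2<\frac83\log2\approx1.848$ and let $X$ be uniform on $[-1,1]$. Then there are a binary $Y$ and a $\beta>1$ for which $\Phi=0$, while a linear encoder with $d=1$ has $F(L)<0$.*

*Proof.* Let $\mathbb P(Y=\pm1|X)=(1\pm\delta X)/2$ for a small $\delta>0$, and put $\beta=8\log 2\,(1-\delta^2)/\delta^2$. For a Markov chain $Y-X-S$, put $\hat X=E[X|S]$. Then $I(Y;S)=E\phi(\delta\hat X)$, where $\phi(u)=\sum_{k\ge1}\frac{u^{2k}}{2k(2k-1)}$. Hence
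$$4\log2\,(1-\delta^2)\,E\hat X^2\le\beta I(Y;S)\le4\log2\;E\hat X^2. \tag{6}$$

Let $S=q(X)$ have finitely many cells, with probabilities $p_i$. A cell of probability $p$ has Lebesgue measure $2p$, and hence conditional variance at least $p^2/3$. Therefore,
$$E\hat X^2\le\frac{1-\sum_ip_i^3}{3}\le\frac{1-\sum_ip_i^2}{2}\le\frac{H(S)}{4\log2}.$$
The second inequality holds because $1-3\sum p_i^2+2\sum p_i^3$ is the probability that three independent copies of $S$ are distinct. For the third, note that $\phi(u)\le u^2\log2$ gives the bound $h_2(p)\ge4\log2\,p(1-p)$ on the binary entropy. Merging two cells with probabilities $p$ and $p'$ thus lowers $H(S)$ by at least $4\log2\,pp'$, and it lowers $1-\sum p_i^2$ by $2pp'$. Repeat until one cell is left. With (6) we obtain $\beta I(Y;S)\le H(S)$, so $\Phi=0$.

For $L=aX$ and $S=L+\sigma'Z$, comparison with the best linear estimator gives $E\hat X^2\ge a^2/(3a^2+9\sigma'^2)$. By (3) and (6),
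$$F(L)\le\frac{a^2}{6\sigma^2}-\frac{4\log2\,(1-\delta^2)\,a^2}{3a^2+9\sigma'^2},$$
which is negative for small $a$ and $\delta$. ∎

The case $\sigma=\sigma'$ is that of a stochastic DNN with additive Gaussian noise of fixed variance. Exactness therefore relies on the freedom, particular to (2), of choosing two different noise levels.

## 4 Discussion of Related Work

The related work falls into three groups: channel simulation, comparisons of stochastic and deterministic encoders, and studies of geometric compression.

The closest precedent is in the first group. For noise that is *uniform on a cube*, the dithered quantizer of Ziv [7] and of Zamir and Feder [8] reproduces the channel exactly, with conditional entropy equal to the mutual information. This identity is used in learned compression [9], and it gives the analogues of Theorems 1 and 2 for uniform noise at equal levels. It rests on the fact that cubes tile space. For general channels, the simulation bound (5) has an additive overhead, whose optimal worst-case form at large mutual information was determined by Li [10]. The schemes for Gaussian channels in [11], [12] also have an overhead. Such bounds compare the two infima only up to an additive error. The example in Sec. 3.1 shows that no simulation scheme can give Theorem 1. We use (5) only where its overhead is affordable.

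In the second group, Bhatt et al. [13] showed that scalar quantizers can be much worse than the IB curve suggests. Bansal et al. [14] proved, under a common-support condition, that stochastic encoders strictly beat all mixtures of deterministic ones at every interior rate. Theorem 1 shows that for additive Gaussian noise this advantage is worth at most a bounded number of decibels, in every dimension and at every rate.

In the third group, Goldfeld et al. [15] observed that mutual information in noisy DNNs tracks the clustering of representations. Kirsch et al. [16, App. F.6] related the optima under Gaussian noise to class-wise clusters when labels are a function of the input. Adilova et al. [17], in contrast, found experimentally that low mutual information does not reliably indicate clustering. To our knowledge, Theorem 3 is the first distribution-free guarantee that an IB functional with Gaussian noise forces its near-minimizers to cluster. Our proof uses the compression term only through the pairwise-distance bound in Lemma 1. Theorem 3 and the inequality $F\ge\Phi$ therefore also hold if that term is replaced by the kernel upper bound that Kolchinsky et al. [18] compute in practice.

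## 5 Concluding Remarks

With sufficiently unequal Gaussian noise levels, the noisy IB functional is a smooth formulation of the deterministic IB problem. It has the same optimal value, and its near-minimizers are the hard clusterings that nearly solve that problem, placed far apart in the latent space.

The constant $10^5$ is not optimized and is not meant as a recommendation for training. What we have shown is that a universal threshold exists and exceeds one. Its value remains open. Our results concern near-optimal representations. They do not say that gradient descent finds them, or that the encoder is robust to perturbations of $X$.

## 6 Proof of Theorems 1 and 3

By scaling, assume that $\sigma'=1$ and $\sigma\le10^{-5}$. Put
$$\mu=10^5,\qquad\kappa=16\mu,\qquad\lambda=10^{10}/8>401\kappa,$$
$$\rho(x)\triangleq Ee^{-\lambda|L-x|^2},\qquad J\triangleq E\log\frac1{\rho(L)}.$$

The argument has four steps. First, we bound the compression term from below by $J$. Second, we find centers whose entropy and squared error together nearly fit into the budget $J$. Third, we remove the remaining excess by occasionally merging two centers, so rarely that the noise hides the merger. Fourth, we spend the squared-error part of the budget on a quantizer for the offset of $L$ from its center.

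### 6.1 A Lower Bound on the Compression Term

The first lemma is known [19], [20]. We include the short proof.

**Lemma 1.** $J\le I(L;L+\sigma Z)$.

*Proof.* Let $T=L+\sigma Z$ have conditional density $p(t|x)$ and density $p(t)$, and let $b(t)=E\sqrt{p(t|L)}$. Then
$$\int\sqrt{p(t|x)}\,b(t)\,dt=Ee^{-|L-x|^2/(8\sigma^2)}\le\rho(x).$$
Hence the RVs
$$W_1=\frac{b(T)}{\sqrt{p(T|L)}\,\rho(L)},\qquad W_2=\frac{p(T)}{\sqrt{p(T|L)}\,b(T)}$$
satisfy $EW_1\le1$ and $EW_2=1$. We have $\log\frac1{\rho(L)}=\log\frac{p(T|L)}{p(T)}+\log W_1+\log W_2$. Use $\log W\le W-1$ and take expectations. ∎

### 6.2 Choosing the Centers

The next construction combines ball growing, as in [21], with a greedy selection of Vitali type. Write $\xi_c\triangleq e^{-50\kappa\Delta_c^2}$.

**Lemma 2.** *There are a countable set $\mathcal C\subset\mathbb R^d$, weights $r_c\in(0,1]$, and a measurable map $x\mapsto c(x)\in\mathcal C$ such that*

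*(a) $\rho(x)\le r_{c(x)}\,e^{-\mu|x-c(x)|^2}$ for all $x$;*

*(b) $\kappa|b-c|^2\ge\frac16$ and $r_b\ge r_c\,e^{-\mu|b-c|^2}$ for all distinct $b,c\in\mathcal C$;*

*(c) $\sum_{b\ne c}e^{-24\kappa|b-c|^2}\le\frac14$ for all $c\in\mathcal C$;*

*(d) $\sum_c r_c(1-\xi_c)\le1$.*

*Proof.* For $t\ge0$ let
$$k_t(y)=e^{-\lambda(|y|^2-t)_+},\qquad m_x(t)=Ek_t(L-x).$$
The function $m_x(t)$ is continuous in $(x,t)$, is at most one, and satisfies $m_x(0)=\rho(x)>0$. Let $t_x$ be the largest $t\ge0$ with $m_x(t)\ge\rho(x)e^{\kappa t}$. Then
$$r_x\triangleq m_x(t_x)=\rho(x)e^{\kappa t_x},\qquad m_x(t)<\rho(x)e^{\kappa t}\quad\text{for }t>t_x. \tag{7}$$
The map $x\mapsto t_x$ is upper semicontinuous, since it is locally bounded and its defining condition is closed. Thus
$$g(x)\triangleq\rho(x)e^{\kappa t_x/2}$$
is positive and upper semicontinuous. It vanishes at infinity because $g\le\sqrt\rho$. So $g$ attains its maximum on every nonempty closed set.

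*Two-point estimates.* Suppose that $\Delta=|x-c|>0$ and
$$g(x)\le g(c),\qquad\rho(x)\ge r_c\,e^{-\mu\Delta^2}. \tag{8}$$
Then $r_ce^{-\mu\Delta^2}e^{\kappa t_x/2}\le g(x)\le g(c)=r_ce^{-\kappa t_c/2}$. This gives
$$t_x+t_c\le\frac{2\mu}{\kappa}\Delta^2=\frac{\Delta^2}8,\qquad r_x\le g(c)\,e^{\kappa t_x/2}\le\rho(c)\,e^{\mu\Delta^2}. \tag{9}$$

We next show that $\kappa\Delta^2\ge\frac16$. Put $t=9\Delta^2/4$ and $z=\lambda\Delta^2/4$. For every $y$,
$$k_t(y-c)+k_t(y-x)\ge\frac2{1+e^{-z}}\big(k_0(y-c)+k_0(y-x)\big).$$
Indeed, if $y$ is at distance at least $\Delta/2$ from both points, then both ratios $k_t/k_0$ are at least $e^z\ge2/(1+e^{-z})$. Otherwise, one distance is below $\Delta/2$ and the other lies in $[\Delta/2,3\Delta/2]$. The left side then equals $2$, and the sum in parentheses is at most $1+e^{-z}$.

Since $t>\max\{t_x,t_c\}$, taking expectations and using (7) gives
$$\frac94\kappa\Delta^2>\log\frac2{1+e^{-z}}\ge\frac38\min\{z,1\}.$$
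The last step holds because the middle expression is concave and increasing in $z$, vanishes at $0$, and exceeds $3/8$ at $1$. The left side equals $9\kappa z/\lambda<3z/8$. Hence $z>1$ and $\kappa\Delta^2\ge\frac16$.

*Selection.* Let $U_0=\mathbb R^d$. While $U_{i-1}$ is nonempty, let $c_i$ maximize $g$ on $U_{i-1}$, and put
$$U_i=\big\{x\in U_{i-1}:\ x\ne c_i,\ \rho(x)\ge r_{c_i}e^{-\mu|x-c_i|^2}\big\}.$$
Every $x\in U_i$ satisfies (8) with $c=c_i$. The condition $x\neq c_i$ may thus be replaced by $\kappa|x-c_i|^2\ge\frac16$. So $U_i$ is closed, and the procedure is well defined. Let $\mathcal C=\{c_1,c_2,\dots\}$. Any two centers satisfy (8), with $c$ the earlier one. Thus (b) follows from the two-point estimates and $\rho(x)\le r_x$.

No point $x$ survives infinitely many steps. Otherwise the compact set $\{g\ge g(x)\}$ would contain infinitely many uniformly separated centers. Setting $c(x)=c_i$ on $U_{i-1}\setminus U_i$ gives (a).

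*Counting.* If there is only one center, then (c) and (d) are trivial. Otherwise, the open balls $O_c$ of radius $\Delta_c/2$ around the centers are disjoint. Let $s=\Delta_c^2/4$, so that $t_c\le s/2$ by (9). For $y\notin O_c$ we have $k_{t_c}(y-c)=e^{-\lambda(s-t_c)}k_s(y-c)$. By (7),
$$r_c\le\mathbb P(L\in O_c)+r_c\,e^{-(\lambda-\kappa)(s-t_c)}\le\mathbb P(L\in O_c)+r_c\,\xi_c .$$
Summing over $c$ gives (d). Since $\xi_c\le\frac12$, we also have $\mathbb P(L\in O_c)\ge r_c/2$.

Fix $c$ and let $D_1\le D_2\le\cdots$ be its distances to the other centers. At least $i+1$ centers $b$, including $c$, lie within distance $D_i$ of $c$. Each has $\Delta_b\le D_i$, so its ball lies within distance $3D_i/2$ of $c$. By (b) and (7),
$$\frac{i+1}2\,r_c\,e^{-\mu D_i^2}\le m_c(9D_i^2/4)\le r_c\,e^{9\kappa D_i^2/4}.$$
As $2\le e^{5\kappa D_i^2}$, we get $i+1\le e^{8\kappa D_i^2}$. The sum in (c) is therefore at most $\sum_{i\ge1}(i+1)^{-3}<\frac14$. ∎

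From now on, let
$$C\triangleq c(L),\qquad V\triangleq E|L-C|^2,\qquad\Xi\triangleq\sum_cr_c\,\xi_c .$$
By (d) and $\xi_c\le\frac12$, the weights are summable, and $\sum_cr_c\le1+\Xi$. By (a) and (4),
$$E\log\frac1{r_C}+\mu V\le J,\qquad H(C)\le J+\Xi. \tag{10}$$

### 6.3 Merging Centers

The term $\Xi$ is the excess that has to be removed.

**Lemma 3.** *There is a random partition $M$ of $\mathcal C$ into singletons and pairs, independent of the data, with the following properties. Let $B$ be the block of $M$ containing $C$.*

*(a) From $B$ and fresh randomness one can generate an RV whose conditional distribution given the data is that of $C+Z/\sqrt2$.*

*(b) $H(B|M)+\mu V+E\log(1+\xi_C)+\Xi\le J$.*

*Proof.* Mark each pair $\{b,c\}$ independently with probability $p_{bc}=e^{-25\kappa|b-c|^2}$. A marked pair becomes a block if it meets no other marked pair. All remaining centers are singletons. By Lemma 2(c) and the union bound, $\{b,c\}$ is a block with probability $\theta_{bc}\in[p_{bc}/2,\,p_{bc}]$.

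(a) Let $\varphi_c$ be the density of $c+Z/\sqrt2$. By the Cauchy–Schwarz inequality,
$$o_{bc}\triangleq\int\min\{\varphi_b,\varphi_c\}\ge\frac12\Big(\int\sqrt{\varphi_b\varphi_c}\Big)^2=\frac12e^{-|b-c|^2/2}.$$
Lemma 2(c) then gives $\sum_{b\neq c}\theta_{bc}/o_{bc}\le\frac12$. If $B=\{b,c\}$, sample from the density $\min\{\varphi_b,\varphi_c\}/o_{bc}$. If $B=\{c\}$, sample from the density proportional to
$$\varphi_c-\sum_{b\ne c}\frac{\theta_{bc}}{o_{bc}}\min\{\varphi_b,\varphi_c\}\ \ge0 .$$
The integral of this function is the probability that $\{c\}$ is a block. Hence, when $C=c$, the sample has density $\varphi_c$ after averaging over $M$.

(b) Give center $c$ the weight $r_c(1+\xi_c)$. These weights sum to at most $1+2\Xi$. Give each block the largest weight of its members, so that a block $\{b,c\}$ saves at least $\min\{r_b,r_c\}$. Count only pairs formed by a center and a fixed nearest neighbor. Each such pair arises from at most two centers. By Lemma 2(b), the expected saving is at least
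$$\frac14\sum_cr_c\,e^{-26\kappa\Delta_c^2}\ge\frac{e^4}4\,\Xi\ge3\,\Xi .$$
The expected total weight of the blocks is thus at most $1-\Xi$. Applying (4) for each value of $M$ gives
$$H(B|M)\le E\log\frac1{r_C(1+\xi_C)}-\Xi ,$$
and (10) completes the proof. ∎

### 6.4 Quantizing the Offset

We need a quantizer whose entropy is linear in the signal power, even when that power is tiny. Let $\alpha=10^{-3}$.

**Lemma 4.** *Let $v>0$ and let $n\ge0$ be an integer with $4^nv\le\alpha(n+1)$. Let $R$ satisfy $ER=0$, $E|R|^2\le v$, and $|R|^2\le4^nv$. Then a random quantizer with $H(Q|\Omega)\le12v/\alpha$ dominates $R+Z$.*

The quantizer occasionally reveals the magnitude of $R$ and one further bit. This bit is a product of a random number of random-hyperplane signs, which combines devices from [22] and [23].

*Proof.* Let $P$ be the distribution of $R$. For $0\le j\le n$, put $a_j=2^j\sqrt v$ and define the shells
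$$S_0=\{|x|\le a_0\},\qquad S_j=\{a_{j-1}<|x|\le a_j\}\quad(j\ge1).$$
Their probabilities $p_j$ satisfy
$$p_j\le4^{1-j},\qquad\sum_ja_j^2p_j\le5v .$$
Shells with $p_j=0$ are ignored. Put $w_j=a_j^2/(\alpha(j+1))$. Since $4^j/(j+1)$ is increasing, $w_j\le w_n\le1$. In particular, $v\le\alpha$.

*The quantizer.* The seed consists of the following independent RVs: a uniform $U\in[0,1]$, an integer $K\ge1$ with $\mathbb P(K=k)=2^{-k}$, and standard Gaussian vectors $(G_i,G_i')\in\mathbb R^d\times\mathbb R$ for $i\geq1$. For $x\in S_j$ let
$$s_k(x)=\prod_{i=1}^k\operatorname{sign}\Big(\langle G_i,x\rangle+G_i'\sqrt{a_j^2-|x|^2}\Big)\in\{-1,1\}.$$
If $R\in S_j$ and $U\le w_j$, set $Q=(j,s_K(R))$. Otherwise $Q$ is an erasure symbol.

*Entropy.* Given the seed, apply (4) with weight $1$ for the erasure and weight $p_j/2$ for each symbol $(j,\pm1)$ with $U\le w_j$. This gives $H(Q|\Omega)\le\sum_jw_jp_j\log(2e/p_j)$. Since $p\log(1/p)\le jp\log8+8^{-j}/e$ and $2e\le8$,
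$$H(Q|\Omega)\le\frac1\alpha\sum_ja_j^2\Big(p_j\log8+\frac{8^{-j}}e\Big)\le\frac v\alpha\Big(5\log8+\frac2e\Big)\le\frac{12v}\alpha .$$

*Information retained.* Let $P'$ be the distribution of $R$ given $Y=y$. Put $u_j=P'(S_j)$, and let $\nu_j$ be the restriction of $P'-P$ to $S_j$. The divergence between two probability mass functions is a sum of nonnegative terms $\psi(u,p)=u\log(u/p)-u+p$. Consider the divergence between the distributions of $Q$ under $P'$ and $P$, given the seed. Dropping the erasure symbol, its average over the seed is at least $\sum_je_j$, where
$$e_j=w_j\,E\sum_{s=\pm1}\psi\big(P'(S_j\cap\{s_K=s\}),\,P(S_j\cap\{s_K=s\})\big).$$
After averaging over $y$, domination follows from
$$D(P'*\gamma\,\|\,P*\gamma)\le\sum_je_j, \tag{11}$$
which we now prove. Call shell $j$ *heavy* if $u_j>32\cdot2^{-j}$, and *light* otherwise.

For a heavy shell, $u_j/p_j\ge2^{j+3}$. The log-sum inequality gives
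$$e_j\ge w_ju_j\Big(\log\frac{u_j}{p_j}-1\Big)\ge w_ju_j(j+1)\log2\ge4u_ja_j^2. \tag{12}$$

For a light shell, $u_j+p_j\le36\cdot2^{-j}$. The bound $\psi(u,p)\ge(u-p)^2/(2(u+p))$ and the Cauchy–Schwarz inequality give
$$e_j\ge\frac{2^jw_j}{72}\,E\Big(\int s_K\,d\nu_j\Big)^2. \tag{13}$$
For a compactly supported signed measure $\nu$, define a seminorm by
$$\|\nu\|_*^2=\sum_{k\ge1}\frac1{k!}\Big|\int x^{\otimes k}d\nu\Big|^2 .$$
For $x\in S_j$ we have
$$E[s_k(x)\,G_1\otimes\dots\otimes G_k]=\Big(\frac2{\pi a_j^2}\Big)^{k/2}x^{\otimes k}.$$
The entries of $G_1\otimes\dots\otimes G_k$ are orthonormal RVs. Bessel's inequality, together with $z^k/k!\le ze^z$ for $k\ge1$, yields
$$E\Big(\int s_K\,d\nu_j\Big)^2\ge\sum_{k\ge1}(\pi a_j^2)^{-k}\Big|\int x^{\otimes k}d\nu_j\Big|^2\ge\frac{\|\nu_j\|_*^2}{\pi a_j^2\,e^{\pi a_j^2}} .$$
With (13) and $a_j^2\le\alpha(j+1)$, we obtain
$$\|\nu_j\|_*^2\le72\pi\alpha\,(j+1)\,2^{-j}e^{\pi\alpha(j+1)}\,e_j .$$
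The coefficients of $e_j$ sum to at most $72\pi\alpha e^{\pi\alpha}/(1-e^{\pi\alpha}/2)^2<0.92$. So $\nu=\sum_{j\text{ light}}\nu_j$ satisfies, by the triangle and Cauchy–Schwarz inequalities,
$$\|\nu\|_*^2\le0.92\sum_{j\text{ light}}e_j. \tag{14}$$

*Comparison with the Gaussian channel.* Define the probability measure
$$P''=\sum_{j\text{ light}}P'|_{S_j}+\sum_{j\text{ heavy}}\big(P|_{S_j}+(u_j-p_j)\,\delta_0\big).$$
It arises from $P'$ by moving the mass $u_j$ of each heavy shell by a distance of at most $2a_j$. By joint convexity of the divergence and (12),
$$D(P'*\gamma\,\|\,P''*\gamma)\le2\sum_{j\text{ heavy}}u_ja_j^2\le\frac12\sum_{j\text{ heavy}}e_j. \tag{15}$$

We next use the second-moment calculation for Gaussian mixtures [24]. With respect to $\gamma$, the measure $P*\gamma$ has density $Ee^{\langle t,R\rangle-|R|^2/2}$. This is at least $e^{-v/2}$, by Jensen's inequality and $ER=0$. The density of $(P''-P)*\gamma$ has squared $L^2(\gamma)$ norm
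$$\iint e^{\langle x,x'\rangle}\,d(P''-P)(x)\,d(P''-P)(x')=\|\nu\|_*^2,$$
because $P''-P$ has total mass zero and differs from $\nu$ only at the origin. By (14),
$$\chi^2(P''*\gamma\,\|\,P*\gamma)\le e^{v/2}\|\nu\|_*^2\le\sum_{j\text{ light}}e_j. \tag{16}$$

Finally, the Donsker–Varadhan inequality, applied to $\log(dP_2/dP_3)$, gives
$$D(P_1\|P_3)\le2D(P_1\|P_2)+\log\big(1+\chi^2(P_2\|P_3)\big).$$
Taking $(P_1,P_2,P_3)=(P'*\gamma,\,P''*\gamma,\,P*\gamma)$ and inserting (15) and (16) proves (11). ∎

**Lemma 5.** *For every RV $R$ in $\mathbb R^d$ with $v=E|R|^2<\infty$, a random quantizer with $H(Q|\Omega)\le4\cdot10^4\,v$ dominates $R+Z$.*

*Proof.* The case $v=0$ is trivial. By (3) and (5), exact simulation of $R+Z$ costs entropy at most $3+2v$. The simulating quantizer dominates $R+Z$, since
$$I(Y;Q|\Omega)=I(Y;Q,\Omega)\ge I(Y;Q)=I(Y;R+Z).$$
This settles the case $v>\alpha$.

For $0<v\le\alpha$, let $n\geq0$ be the largest integer with $4^nv\le\alpha(n+1)$. The event $A=\{|R|^2>4^{n-1}v\}$ has probability $p\le4^{1-n}$. The quantizer first reveals whether $A$ occurred. On $A$, it uses exact simulation for the conditional distribution of $R$. On $A^c$, it applies Lemma 4 to $R-E[R|A^c]$. Given $A^c$, this vector has squared norm at most $4^nv$ and second moment at most $E[|R|^2\,|A^c]\le v$. Domination follows from
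$$I(Y;R+Z)\le I(Y;1_A)+I(Y;R+Z|1_A).$$

The entropy is at most $h_2(p)+3p+2v+12v/\alpha$. We have $h_2(p)+3p\le p(4+\log(1/p))$, and the right side is increasing on $(0,4]$. Hence
$$h_2(p)+3p\le4^{1-n}(n+2)\log4\le16\log4\cdot\frac v\alpha\le\frac{23v}\alpha,$$
where we used $4^{n+1}v>\alpha(n+2)$. The total is at most $35002\,v$. ∎

### 6.5 Assembling the Quantizer

Let $R=\sqrt2\,(L-C)$, so that $E|R|^2=2V$. This is finite by (10) and Lemma 1. For each of the countably many possible blocks $\mathcal B$ with $\mathbb P(C\in\mathcal B)>0$, apply Lemma 5 to the distribution of $R$ given $C\in\mathcal B$, using an independent seed. Let $\Omega$ consist of $M$ and these seeds. Let $Q$ consist of $B$ and the output of the quantizer belonging to $B$.

Given $M$ and $B=\mathcal B$, the pair $(R,Y)$ has its conditional distribution given $C\in\mathcal B$. Therefore
$$H(Q|\Omega)\le H(B|M)+8\cdot10^4\,V .$$
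Since $\mu=10^5$, Lemmas 1 and 3(b) give
$$H(Q|\Omega)+\Gamma\le J\le I(L;L+\sigma Z),\qquad\Gamma\triangleq V+E\log(1+\xi_C)+\Xi\ \ge0. \tag{17}$$

Let $Z_1,Z_2$ be independent copies of $Z$. Jointly with $Y$, the RV $L+Z$ is distributed as
$$\big(C+Z_1/\sqrt2\big)+(R+Z_2)/\sqrt2 .$$
By Lemma 3(a), the first summand can be generated from $B$ and fresh randomness, independently of $Z_2$. Data processing and Lemma 5 yield
$$I(Y;L+Z)\le I(Y;M,B,R+Z_2)=I(Y;B|M)+I(Y;R+Z_2|M,B)\le I(Y;Q|\Omega). \tag{18}$$
The construction did not involve $Y$, so (17) and (18) prove Theorem 1.

Now suppose that $F(L)\le\Phi+\varepsilon$. By (17) and (18),
$$\Phi\le H(Q|\Omega)-\beta I(Y;Q|\Omega)\le F(L)-\Gamma,$$
so $\Gamma\le\varepsilon$. In particular, $V\le\varepsilon$. Since $50\kappa\le10^8$ and $\log(1+\xi)\ge\xi/2$ on $[0,1]$, we also get $Ee^{-10^8\Delta_C^2}\le2\varepsilon$. Finally, (3) gives
$$I(Y;L+Z)\le I(Y;C)+I(L;L+Z|C)\le I(Y;C)+V/2 .$$
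Together with (10) and Lemma 1, this yields
$$H(C)-\beta I(Y;C)\le F(L)+\Xi+\beta V/2\le\Phi+(1+\beta)\varepsilon .$$
This proves Theorem 3. ∎
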